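# Regularized gradient-projection algorithm for semigroup, convex minimization and generalized equilibrium problems with locally bounded monotone data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an algorithm for finding a common solution of a semigroup fixed point problem, a constrained convex minimization problem and a generalized equilibrium problem in a real Hilbert space. Okeke and Mewomo stated a strong convergence theorem for this problem with a merely monotone mapping in the equilibrium part. We show that their scheme can fail in that generality, whatever its parameter sequences. Our scheme uses a backtracking search and stores a fixed number of vectors. If a common solution exists, it converges strongly to the one selected by a strongly monotone operator. This operator and the monotone mapping need only be hemicontinuous and locally bounded, the objective needs only locally bounded subgradients, and the semigroup need only be continuous and pseudocontractive at two incommensurable times. We assume no Lipschitz continuity, uniform continuity or boundedness on bounded sets. Rates are obtained for Hölder continuous data. As an application, we prove weak convergence of the classical gradient-projection algorithm with line search for convex functions that attain their minimum and have a merely continuous gradient.

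**Mathematics subject classification:** 47H05; 47H20; 47J25; 49J40; 90C25.

**Keywords and phrases:** One-parameter semigroup; generalized equilibrium problem; constrained convex minimization; locally bounded monotone mapping; line search; strong convergence.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $\psi:C\to H$ is called

(i) *monotone* if $\langle\psi x-\psi y,x-y\rangle\ge0$ for all $x,y\in C$;

(ii) *$\kappa$-strongly monotone*, where $\kappa>0$, if $\psi-\kappa I$ is monotone;

(iii) *pseudocontractive* if $I-\psi$ is monotone, as is the case for nonexpansive mappings;

(iv) *hemicontinuous* if it is weakly continuous along every segment in $C$;

(v) *locally bounded* if it is bounded on a relative neighbourhood of each point of $C$.

Every continuous mapping satisfies (iv) and (v). Every monotone mapping defined on all of $H$ satisfies (v).

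By a *semigroup* on a closed convex set $C'$ we mean a family $\mathcal T=\{G(s):s\ge0\}$ of self-mappings of $C'$ with $G(0)=I$, $G(s+t)=G(s)G(t)$ and continuous orbits $s\mapsto G(s)x$. Its set of common fixed points is $F(\mathcal T)$.

Given $F:C\times C\to\mathbb R$, the generalized equilibrium problem asks for $x\in C$ with

$$F(x,y)+\langle\psi x,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Its solution set is $GEP(F,\psi)$. We use the standard conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(w-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous,

for all $x,y,w\in C$. For a convex function $g:C\to\mathbb R$, let $\Gamma$ be the solution set of

$$\min_{x\in C}g(x).\tag{2}$$

The basic method for (2) is the gradient-projection algorithm

$$x_{n+1}=P_C(x_n-\gamma_n\nabla g(x_n)).\tag{3}$$

In 2012, Shehu [16] combined problem (1), for an inverse strongly monotone $\psi$, with the integral means of a nonexpansive semigroup. In 2016, Tian and Jiao [21] combined an equilibrium problem with a regularized form of (3). Building on both papers, Okeke and Mewomo [14] considered

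$$\begin{cases}F(u_n,y)+\langle\psi x_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\alpha_ntf(x_n)+(I-\alpha_n\mu S)P_C\big(u_n-\gamma\nabla g(u_n)-\gamma\lambda_nu_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\frac1{t_n}\int_0^{t_n}G(s)y_n\,ds.\end{cases}\tag{4}$$

Their main result reads as follows.

**Statement** ([14, Theorem 2]). *Let $F$ satisfy (A1)–(A4), let $\psi$ be monotone, let $\nabla g$ be $1/L$-inverse strongly monotone, and let $\mathcal T$ be a nonexpansive semigroup on $H$. Let $f$ be an $l$-contraction and let $S$ be $\eta$-strongly monotone and $k$-Lipschitzian. Take $0<\gamma<2/L$, $0<\mu<2\eta/k^2$ and $0<tl<\mu(\eta-\mu k^2/2)$, and assume that*

$$\Upsilon:=F(\mathcal T)\cap\Gamma\cap GEP(F,\psi)\ne\emptyset .$$

*Under suitable limit and variation conditions on the five parameter sequences, (4) converges strongly to the solution of*

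$$z\in\Upsilon,\qquad\langle Bz,p-z\rangle\ge0,\quad\forall p\in\Upsilon,\tag{5}$$

*where $B=\mu S-tf$.*

The proof in [14] treats $I-r_n\psi$ as nonexpansive, which does not follow from monotonicity. The statement itself fails, and no change of the parameter sequences repairs it.

**Example 1.** Let $H=\mathbb R^2$, $C=\{(a,b):b\ge0\}$, $F=0$, $\psi(a,b)=(b,-a-1)$ and $g(a,b)=b^2/2$. Let $G(s)=S=I$, $f=0$ and $\gamma=\mu=t=1$. The mapping $\psi$ is affine and monotone. We have $\Gamma=\mathbb R\times\{0\}$, $\Upsilon=(-\infty,-1]\times\{0\}$ and $z=(-1,0)$.

If $x_n=0$, then $u_n=(0,r_n)$ and $y_n=(1-\alpha_n)P_C(0,-\lambda_nr_n)=0$. Hence $x_1=0$ gives $x_n=0\notin\Upsilon$ for every $n$, for all choices of $\alpha_n$, $\beta_n$, $\lambda_n\ge0$ and $r_n,t_n>0$.

A different scheme is therefore needed. The usual remedy for a monotone $\psi$ is an extragradient step or the correction of Tseng [22], with a line search if no Lipschitz constant is available. In infinite dimensions, the convergence theorems for such searches assume uniform continuity on bounded sets or a close variant. See [8, 20, 22] for variational inequalities and [3, 15] for gradients. Malitsky and Tam [11] treat locally Lipschitz mappings in finite dimensions. Uniform continuity is a real restriction: the smooth convex function $g(x)=\sum_jx_j^{2j}$ on $\ell^2$ has a gradient that is unbounded on the unit ball.

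Other approaches avoid this assumption at a different cost. The iterative regularization of Bruck [6] treats a single operator, uses slowly varying parameters, and assumes that the iterates and operator values stay bounded. Nevanlinna [13] gave global variants, also for a single operator. Shrinking projection methods [19] keep every constraint generated so far. The recent scheme of Uba [23] for common solutions uses both shrinking projections and exact resolvents of the monotone mappings. Sulaver [17] determines how fast the resolvent parameter of a viscosity method may vanish, again with exact resolvents.

In this paper we give a single-loop algorithm for (5). It uses only the resolvent of $F$, projections onto the given sets, and values of the remaining mappings. Assuming (A1)–(A4) and $\Upsilon\neq\emptyset$, Theorem 2 proves strong convergence under the hypotheses in the last column.

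| | Stated in [14] | Theorem 2 |
|---|---|---|
| $\psi$ | monotone (fails by Example 1) | monotone, hemicontinuous, locally bounded |
| $g$ | convex, Lipschitz gradient | convex, locally bounded subgradient selection |
| $\mathcal T$ | nonexpansive, integrated over $[0,t_n]$ with $t_n\to\infty$ | continuous and pseudocontractive at two incommensurable times, evaluated only there |
| $B$ | strongly monotone, Lipschitz | strongly monotone, hemicontinuous, locally bounded |
| parameters | five sequences with variation conditions | weights $\alpha_k\to0$ with $\sum\alpha_k=\infty$, tolerances $\varepsilon_k=o(\alpha_k)$ |

The index $k$ advances whenever the sum of the step sizes reaches a new integer, and no constant of the problem has to be known. We also treat set-valued $\psi$ and problems without a common solution. We are not aware of an earlier method with fixed memory and forward evaluations that converges strongly for this problem even for all continuous monotone $\psi:C\to H$.

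Several ingredients are borrowed. The correction step is Tseng's [22], and the tolerance in the line search follows Nesterov [12]. Tying several variables to a slowly moving centre is the device of elastic averaging [26]; see [25] for a related device for saddle flows. The reduction of a semigroup to two of its members is due to Suzuki [18].

The new tool is Lemma 6. It shows that if the step sizes are summable, then the iterates converge in norm. Local boundedness at the limit then prevents the steps from collapsing. The proof compares the iterates with a continuous flow, in the tradition of Kobayashi [9] and Güler [7].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $N_C$ for the normal cone operator of $C$.

**Lemma 1** ([2]). *Let $M$ be maximal monotone on $H$ and let $J_r=(I+rM)^{-1}$ for $r>0$.*

*(a) $J_r$ and $I-J_r$ are firmly nonexpansive on $H$, and $J_rx\to P_{\overline{\operatorname{dom}M}}\,x$ as $r\downarrow0$.*

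*(b) If $M$ is strongly monotone, it has exactly one zero.*

*(c) $M$ is locally bounded on $\operatorname{int}\operatorname{dom}M$. If $M'$ is maximal monotone and its domain meets $\operatorname{int}\operatorname{dom}M$, then $M+M'$ is maximal monotone.*

*(d) If $x_n\rightharpoonup x$ and $x_n-J_rx_n\to b$, then $x-J_rx=b$.*

*Moreover, the subdifferential of a proper lower semicontinuous convex function is maximal monotone.*

**Lemma 2** ([1, 4]). *Let $F$ satisfy (A1)–(A4). Put*

$$A_Fx=\{w\in H:F(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}\quad\text{for }x\in C,$$

*and $A_Fx=\emptyset$ for $x\notin C$. Then $A_F$ is maximal monotone.*

The equilibrium resolvent is $Q_r=(I+rA_F)^{-1}$. For $F=0$ we get $A_F=N_C$ and $Q_r=P_C$.

If $\psi:C\to H$ is monotone and hemicontinuous, then $F(x,y)+\langle\psi x,y-x\rangle$ also satisfies (A1)–(A4). Lemma 2 then shows that $A_F+\psi$ is maximal monotone. Its set of zeros is $GEP(F,\psi)$.

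**Lemma 3** ([5, Theorem 3.1]). *Let $M$ be maximal monotone and $w\in Mv$. There is a unique Lipschitz function $\xi:[0,\infty)\to H$ with $\xi(0)=v$ and $-\xi'(s)\in M\xi(s)$ almost everywhere. It satisfies $\|\xi'(s)\|\le\|w\|$ almost everywhere. The distance between two such solutions is nonincreasing.*

**Lemma 4** ([18]). *If $\mathcal T$ is a semigroup and $t',t''>0$ have irrational ratio, then $F(\mathcal T)=F(G(t'))\cap F(G(t''))$.*

Indeed, the orbit of a point fixed by both mappings is continuous and has the periods $t'$ and $t''$, so it is constant.

**Lemma 5** ([24]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\omega_n)a_n+\omega_n\sigma_n$ for all large $n$. If $\omega_n\in[0,1]$, $\sum\omega_n=\infty$ and $\limsup\sigma_n\le0$, then $a_n\to0$.*

## 3 Main Results

We begin with the lemma that replaces uniform continuity.

**Lemma 6.** *Let $M$ be maximal monotone, let $\{u_n\}$ and $\{v_n\}$ be bounded, and let $w_n\in Mv_n$, $r_n>0$ and $e_n\ge0$. Put $h_n=\max\{\|u_n-v_n\|,\|u_{n+1}-v_n\|\}$. Suppose that*

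$$\sum_n\big(r_n+e_n+h_n^2+r_n^2\|w_n\|^2\big)<\infty$$

*and that, whenever $p^*\in Mp$,*

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-2r_n\langle p^*,v_n-p\rangle+e_n(1+\|p\|).\tag{6}$$

*Then $\{u_n\}$ converges strongly.*

*Proof.* Put $s_n=\sum_{j<n}r_j$, $s_\infty=\lim s_n$ and $\tau_n=\sum_{j\ge n}r_j^2$. For every $n$,

$$\sum_{j\ge n}\frac{r_j^2}{\tau_j}\ge\frac1{\tau_n}\sum_{j\ge n}r_j^2=1,$$

so $\sum r_j^2/\tau_j=\infty$. Since $\sum r_j^2\|w_j\|^2<\infty$, it follows that

$$\liminf_{n\to\infty}\tau_n\|w_n\|^2=0.\tag{7}$$

Fix $n$. Let $\xi$ solve $-\xi'\in M\xi$ on $[s_n,s_\infty]$ with $\xi(s_n)=v_n$. By Lemma 3, $\|\xi'\|\le\|w_n\|$. The same lemma shows that, after a shift of time, $\xi$ stays within $\|v_n-v_1\|$ of the solution starting at $v_1$. That solution is bounded on $[0,s_\infty]$. Hence $1+\|\xi\|\le K$ with $K$ independent of $n$.

For $j\ge n$ and $s=s_j+\theta r_j$ with $0\le\theta\le1$, define

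$$u(s)=(1-\theta)u_j+\theta u_{j+1},\qquad\varphi(s)=(1-\theta)\|u_j-\xi(s)\|^2+\theta\|u_{j+1}-\xi(s)\|^2 .$$

The function $\varphi$ is continuous, and it is Lipschitz on each $[s_j,s_{j+1}]$. Apply (6) with $p=\xi(s)$ and $p^*=-\xi'(s)$. Almost everywhere on this interval,

$$\begin{aligned}\varphi'&=\frac{\|u_{j+1}-\xi\|^2-\|u_j-\xi\|^2}{r_j}+2\langle\xi',\xi-u(s)\rangle\\&\le2\langle\xi',v_j-u(s)\rangle+\frac{Ke_j}{r_j}\le2\|w_n\|h_j+\frac{Ke_j}{r_j}.\end{aligned}$$

Integrating and using the Cauchy–Schwarz inequality, we get, for every $l\ge n$,

$$\|u_l-\xi(s_l)\|^2\le h_n^2+2\|w_n\|\sqrt{\tau_n}\Big(\sum_{j\ge n}h_j^2\Big)^{1/2}+K\sum_{j\ge n}e_j=:\eta_n .$$

Since $\xi(s_l)\to\xi(s_\infty)$, we have $\limsup_{l,l'\to\infty}\|u_l-u_{l'}\|\le2\sqrt{\eta_n}$. This holds for every $n$, and $\liminf\eta_n=0$ by (7). Thus $\{u_n\}$ is a Cauchy sequence. □

It is convenient to treat the three problems as members of one finite family. Let $m\ge1$ and $N=m+1$. We make three assumptions.

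**(C1)** For $i=1,\dots,m$, the set $C_i$ is nonempty, closed and convex, $F_i$ satisfies (A1)–(A4) on $C_i$, and $\psi_i:C_i\to H$ is locally bounded. The graph of $A_{F_i}+\psi_i$ is contained in that of a maximal monotone operator $M_i$ with $\operatorname{dom}M_i\subset C_i$.

Put $J_i=(I+M_i)^{-1}$. These resolvents appear only in the analysis. Define

$$\Xi=\Big\{x\in H:\sum_{i=1}^m(x-J_ix)=0\Big\}.$$

This is the fixed point set of the nonexpansive mapping $\frac1m\sum J_i$, so it is closed and convex. For $x,p\in\Xi$, firm nonexpansiveness gives

$$\sum_{i=1}^m\|(I-J_i)x-(I-J_i)p\|^2\le\sum_{i=1}^m\langle(I-J_i)x-(I-J_i)p,x-p\rangle=0.$$

Hence the vectors $b^i=p-J_ip$ do not depend on $p\in\Xi$, and their sum is zero. In particular,

$$\text{if }\ \bigcap_{i=1}^mM_i^{-1}0\ne\emptyset,\ \text{ then all } b^i=0\ \text{ and }\ \Xi=\bigcap_{i=1}^mM_i^{-1}0.\tag{8}$$

**(C2)** The set $\Xi$ is nonempty and lies in a closed convex set $C_0$. The mapping $B:C_0\to H$ is $\kappa$-strongly monotone, hemicontinuous and locally bounded.

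**(C3)** The numbers $\alpha_k,\varepsilon_k>0$ satisfy $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\varepsilon_k/\alpha_k\to0$.

By Lemmas 2 and 1(b), applied to $N_\Xi+B$, there is exactly one point $z$ with

$$z\in\Xi,\qquad\langle Bz,p-z\rangle\ge0,\quad\forall p\in\Xi.\tag{9}$$

The residual $\rho(x)=\max_{1\le i\le m}\|x-J_ix-b^i\|$ vanishes exactly on $\Xi$.

**Algorithm 1.** Put $F_0=0$, $\psi_0^k=\alpha_kB$, and $\psi_i^k=\psi_i$ for $i\ge1$. Choose $x_1\in H$ and $u_1^i\in C_i$ for $0\le i\le m$. Set $s_1=0$ and $r_0=1/N$. At step $n\ge1$, let $k=k(n)=1+\lfloor s_n\rfloor$.

*Step 1.* For a trial value $r>0$ and $0\le i\le m$, let $v^i\in C_i$ be defined by

$$F_i(v^i,y)+\langle\psi_i^ku_n^i+v^i-x_n,\,y-v^i\rangle+\frac1r\langle y-v^i,v^i-u_n^i\rangle\ge0,\quad\forall y\in C_i.\tag{10}$$

Equivalently, with $Q^i$ the resolvent of $F_i$,

$$v^i=Q^i_{r/(1+r)}\Big(\frac{u_n^i+rx_n-r\psi_i^ku_n^i}{1+r}\Big).$$

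*Step 2.* Try $r=2^{-j}\min\{2r_{n-1},1/N\}$ for $j=0,1,\dots$ until

$$r^2\|\psi_i^kv^i-\psi_i^ku_n^i\|^2\le\tfrac12\|v^i-u_n^i\|^2+r\varepsilon_k,\qquad0\le i\le m.\tag{11}$$

Denote the accepted value and points by $r_n$ and $v_n^i$.

*Step 3.* Set $s_{n+1}=s_n+r_n$ and

$$\begin{cases}u_{n+1}^i=P_{C_i}\big(v_n^i-r_n(\psi_i^kv_n^i-\psi_i^ku_n^i)\big),\qquad0\le i\le m,\\ x_{n+1}=(1-Nr_n)x_n+r_n\sum_{i=0}^mv_n^i.\end{cases}\tag{12}$$

When $F_i=0$ and $\psi_i=\nabla g$, formula (10) is a gradient-projection step for the regularized function $g+\frac12\|\cdot-x_n\|^2$, with the quadratic term treated implicitly.

Conditions (C1)–(C3) are in force in Lemmas 7–10. We write $\hat\alpha_n=\alpha_{k(n)}$ and $\hat\varepsilon_n=\varepsilon_{k(n)}$. Note that $r_n\le1/N\le1/2$.

**Lemma 7.** *Fix $i$ and $k$. Consider a sequence of trials in which the points $u^i$ converge strongly, the points $x$ are bounded and $r\to0$. Then the $i$-th inequality in (11) holds for all but finitely many of these trials. In particular, Step 2 always terminates.*

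*Proof.* Let $u\in C_i$ be the limit of the points $u^i$. By local boundedness, the vectors $\psi_i^ku^i$ are bounded. So the argument of the resolvent in Step 1 tends to $u$. By Lemma 1(a), $v^i$ tends to the projection of $u$ onto $\overline{\operatorname{dom}A_{F_i}}$, which is a point of $C_i$. Hence the vectors $\psi_i^kv^i$ are bounded too. The left side of (11) is therefore $O(r^2)$, while the right side is at least $r\varepsilon_k$. □

Put $z^0=z$, $b^0=0$ and $z^i=J_iz$ for $i\ge1$. Then $b^i=z-z^i$ for all $i$, and $b^i\in M_iz^i$ for $i\ge1$. Define

$$\delta_n^i=x_n-v_n^i-b^i=(x_n-z)-(v_n^i-z^i),$$

$$\Delta_n^2=\sum_{i=0}^m\|\delta_n^i\|^2,\qquad D_n^2=\sum_{i=0}^m\|u_n^i-v_n^i\|^2,\qquad V_n=\|x_n-z\|^2+\sum_{i=0}^m\|u_n^i-z^i\|^2 .$$

**Lemma 8.** *There are $w_n^i\in(A_{F_i}+\psi_i^{k(n)})v_n^i$ such that, for all $p\in C_i$,*

$$\|u_{n+1}^i-p\|^2\le\|u_n^i-p\|^2-\tfrac12\|u_n^i-v_n^i\|^2-2r_n\langle w_n^i+v_n^i-x_n,v_n^i-p\rangle+r_n\hat\varepsilon_n.\tag{13}$$

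*Moreover,*

$$V_{n+1}\le V_n-r_n\Delta_n^2-\tfrac12D_n^2-2r_n\hat\alpha_n\langle Bv_n^0,v_n^0-z\rangle+Nr_n\hat\varepsilon_n.\tag{14}$$

*Proof.* Let $\tilde u_n^i$ be the point that is projected in (12), and put

$$w_n^i=\frac{u_n^i-\tilde u_n^i}{r_n}+x_n-v_n^i.\tag{15}$$

Inequality (10) says precisely that $w_n^i-\psi_i^{k(n)}v_n^i\in A_{F_i}v_n^i$. The test (11) says that

$$\|\tilde u_n^i-v_n^i\|^2\le\tfrac12\|u_n^i-v_n^i\|^2+r_n\hat\varepsilon_n.\tag{16}$$

Dropping the indices, we have the identity

$$\|\tilde u-p\|^2=\|u-p\|^2-\|u-v\|^2+\|\tilde u-v\|^2-2\langle u-\tilde u,v-p\rangle .$$

Since $\|u_{n+1}^i-p\|\le\|\tilde u_n^i-p\|$, this identity, (15) and (16) give (13).

Take $p=z^i$ in (13). For $i\ge1$, monotonicity of $M_i$ gives

$$\langle w_n^i,v_n^i-z^i\rangle\ge\langle b^i,v_n^i-z^i\rangle .$$

For $i=0$, since $z\in C_0$, we have

$$\langle w_n^0,v_n^0-z\rangle\ge\hat\alpha_n\langle Bv_n^0,v_n^0-z\rangle .$$

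Summing over $i$, we obtain

$$\begin{aligned}\sum_i\|u_{n+1}^i-z^i\|^2\le{}&\sum_i\|u_n^i-z^i\|^2-\tfrac12D_n^2+2r_n\sum_i\langle\delta_n^i,v_n^i-z^i\rangle\\&-2r_n\hat\alpha_n\langle Bv_n^0,v_n^0-z\rangle+Nr_n\hat\varepsilon_n .\end{aligned}$$

Because $\sum b^i=0$, we have $x_{n+1}-x_n=-r_n\sum_i\delta_n^i$. Therefore

$$\|x_{n+1}-x_n\|^2\le Nr_n^2\Delta_n^2,\tag{17}$$

and, since $Nr_n\le1$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2r_n\sum_i\langle\delta_n^i,x_n-z\rangle+r_n\Delta_n^2 .$$

When we add the two estimates, the terms containing $\langle\delta_n^i,\cdot\rangle$ combine to $-2r_n\Delta_n^2$. This proves (14). □

Strong monotonicity gives, for every $v\in C_0$,

$$-2\langle Bv,v-z\rangle\le-2\kappa\|v-z\|^2+2\langle Bz,z-v\rangle\le\frac{\|Bz\|^2}{2\kappa}.\tag{18}$$

**Lemma 9.** *We have $\sum r_n=\infty$. Consequently $\hat\alpha_n\to0$, $\hat\varepsilon_n/\hat\alpha_n\to0$ and $\sum r_n\hat\alpha_n=\infty$.*

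*Proof.* Suppose that $\sum r_n<\infty$. Then $k(n)$ equals a constant $k$ for all large $n$, and we consider only such $n$. By (14) and (18), $\{V_n\}$ is bounded and $\sum D_n^2<\infty$. So $\{x_n\}$, $\{u_n^i\}$ and $\{v_n^i\}$ are bounded.

Fix $i$. By (16), $\sum_n\|\tilde u_n^i-v_n^i\|^2<\infty$. Since $v_n^i\in C_i$, this gives $\sum_n\|u_{n+1}^i-v_n^i\|^2<\infty$. By (15), it also gives $\sum_nr_n^2\|w_n^i\|^2<\infty$.

Let $M=M_i$ if $i\ge1$, and $M=N_{C_0}+\alpha_kB$ if $i=0$. In both cases $M$ is maximal monotone, $\operatorname{dom}M\subset C_i$ and $w_n^i\in Mv_n^i$. By monotonicity of $M$ and boundedness of the sequences, (13) implies (6) with $e_n$ a constant multiple of $r_n$. Lemma 6 shows that $\{u_n^i\}$ converges strongly.

For large $n$ the first trial value at step $n$ is $2r_{n-1}$, and it tends to zero. By Lemma 7, it is accepted for all large $n$. Thus $r_n=2r_{n-1}$ eventually, which contradicts $r_n\to0$.

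Hence $s_n\to\infty$ and $k(n)\to\infty$. Since $r_n\le1/2$, for every $k$ we have

$$\frac12\le\sum_{n:\,k(n)=k}r_n\le\frac32 .\tag{19}$$

The remaining assertions follow from (C3). □

Inequality (14) controls the disagreement between the variables. To control the residual $\rho(x_n)$ as well, we show that $u_n^i$ follows $J_ix_n$. Put

$$E_n^2=\sum_{i=1}^m\|u_n^i-J_ix_n\|^2,\qquad R_n^2=\Delta_n^2+D_n^2+E_n^2,\qquad W_n=V_n+\frac{E_n^2}{8N^2}.$$

From $x_n-J_ix_n-b^i=\delta_n^i+(v_n^i-u_n^i)+(u_n^i-J_ix_n)$ we get

$$\rho(x_n)\le\sqrt3\,R_n.\tag{20}$$

**Lemma 10.** *Let $c=1/(24N^2)$. For all $n$,*

$$W_{n+1}\le W_n-cr_nR_n^2-2r_n\hat\alpha_n\langle Bv_n^0,v_n^0-z\rangle+(N+1)r_n\hat\varepsilon_n.\tag{21}$$

*There are $c_1,K>0$ such that, for all large $n$,*

$$W_{n+1}\le(1-c_1r_n\hat\alpha_n)W_n+r_n\Big[2\hat\alpha_n\langle Bz,z-x_n\rangle-\frac c2R_n^2+K(\hat\alpha_n^2+\hat\varepsilon_n)\Big].\tag{22}$$

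*Proof.* Let $i\ge1$ and $p=J_ix_n$. Then $x_n-p\in M_ip$, so

$$\langle w_n^i+v_n^i-x_n,v_n^i-p\rangle\ge\|v_n^i-p\|^2 .$$

Insert this in (13), and use $r_n\le1/2$ and the inequality $a^2+2b^2\ge\frac23(a+b)^2$. We obtain

$$\|u_{n+1}^i-J_ix_n\|^2\le\big(1-\tfrac23r_n\big)\|u_n^i-J_ix_n\|^2+r_n\hat\varepsilon_n .$$

Since $J_i$ is nonexpansive, Young's inequality and (17) give

$$\begin{aligned}\|u_{n+1}^i-J_ix_{n+1}\|^2&\le\Big(1+\frac{r_n}3\Big)\|u_{n+1}^i-J_ix_n\|^2+\Big(1+\frac3{r_n}\Big)Nr_n^2\Delta_n^2\\&\le\Big(1-\frac{r_n}3\Big)\|u_n^i-J_ix_n\|^2+2r_n\hat\varepsilon_n+4Nr_n\Delta_n^2 .\end{aligned}$$

Sum over $i$, divide by $8N^2$ and add (14). The resulting coefficients of $\Delta_n^2$, $D_n^2$ and $E_n^2$ are at most $-r_n/2$, $-1/2$ and $-cr_n$, respectively. This proves (21).

Next, $\|x_n-v_n^0\|=\|\delta_n^0\|\le R_n$, and

$$\|u_n^i-z^i\|\le\|u_n^i-v_n^i\|+\|\delta_n^i\|+\|x_n-z\|\le\|v_n^0-z\|+3R_n .$$

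Hence $W_n\le K_1(\|v_n^0-z\|^2+R_n^2)$ with $K_1=10N+11$. Put $c_1=2\kappa/K_1$. The first inequality in (18) yields

$$-2\langle Bv_n^0,v_n^0-z\rangle\le-c_1W_n+2\kappa R_n^2+2\langle Bz,z-x_n\rangle+2\|Bz\|R_n .$$

By Lemma 9, $2\kappa\hat\alpha_n\le c/4$ for large $n$. Also,

$$2\hat\alpha_n\|Bz\|R_n\le\frac c4R_n^2+\frac4c\|Bz\|^2\hat\alpha_n^2 .$$

Substituting these estimates into (21) gives (22). □

**Theorem 1.** *Assume (C1)–(C3). Then Algorithm 1 is well defined and $\{x_n\}$ converges strongly to the solution $z$ of (9). Moreover, $u_n^0\to z$ and $u_n^i\to J_iz$ for $1\le i\le m$.*

*Proof.* The algorithm is well defined by Lemma 7. We have

$$2\langle Bz,z-x_n\rangle\le\frac{c_1}2W_n+\frac2{c_1}\|Bz\|^2 .$$

So (22) gives, for large $n$ and some constant $K'$,

$$W_{n+1}\le\big(1-\tfrac12c_1r_n\hat\alpha_n\big)W_n+K'r_n\hat\alpha_n\le\max\{W_n,\,2K'/c_1\}.$$

Thus $\{W_n\}$ and $\{x_n\}$ are bounded.

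We finish with an argument in the style of Maingé [10]. Write (22) as

$$W_{n+1}\le(1-c_1r_n\hat\alpha_n)W_n+r_n\hat\alpha_n\sigma_n,\qquad\sigma_n=2\langle Bz,z-x_n\rangle-\frac{cR_n^2}{2\hat\alpha_n}+K\Big(\hat\alpha_n+\frac{\hat\varepsilon_n}{\hat\alpha_n}\Big).$$

Suppose that $\sigma_n\ge\sigma>0$ along a subsequence. Along it $R_n^2=O(\hat\alpha_n)$, so $\rho(x_n)\to0$ by (20). Passing to a further subsequence, we may assume $x_n\rightharpoonup q$. Lemma 1(d) gives $q-J_iq=b^i$ for $1\le i\le m$, so $q\in\Xi$. Then (9) gives

$$\sigma\le2\langle Bz,z-q\rangle\le0,$$

a contradiction.

Hence $\limsup\sigma_n\le0$. Lemmas 5 and 9 give $W_n\to0$, and so $V_n\to0$. □

We now return to the problem of [14].

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Assume that:*

*(i) $F$ satisfies (A1)–(A4), and $\psi:C\to H$ is monotone, hemicontinuous and locally bounded;*

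*(ii) $g:C\to\mathbb R$ is convex, and $g':C\to H$ is a locally bounded mapping with $g(y)\ge g(x)+\langle g'(x),y-x\rangle$ for all $x,y\in C$;*

*(iii) $\mathcal T$ is a semigroup on a closed convex set $C'$, and $G(t')$, $G(t'')$ are continuous and pseudocontractive for some $t',t''>0$ with irrational ratio;*

*(iv) $B:C\to H$ is strongly monotone, hemicontinuous and locally bounded;*

*(v) $\Upsilon=F(\mathcal T)\cap\Gamma\cap GEP(F,\psi)\ne\emptyset$.*

*Let (C3) hold. Run Algorithm 1 with $m=4$, $C_0=C$ and the triples $(C_i,F_i,\psi_i)$ equal to*

$$(C,F,\psi),\qquad(C,0,g'),\qquad(C',0,I-G(t')),\qquad(C',0,I-G(t'')).$$

*Then $\{x_n\}$ and all the sequences $\{u_n^i\}$ converge strongly to the unique solution $z$ of (5), that is, to the point $z=P_\Upsilon(I-B)z$.*

*Proof.* Extend $g$ by $+\infty$ outside $C$. By (ii), $g$ is a supremum of continuous affine functions on $C$, so the extension $\bar g$ is lower semicontinuous. Put

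$$M_1=A_F+\psi,\quad M_2=\partial\bar g,\quad M_3=N_{C'}+I-G(t'),\quad M_4=N_{C'}+I-G(t'').$$

These operators are maximal monotone by Lemmas 1 and 2, and $N_C+g'\subset M_2$. So (C1) holds.

The zero sets of $M_1$ and $M_2$ are $GEP(F,\psi)$ and $\Gamma$. A point $x\in C'$ is a zero of $M_3$ exactly when $\langle x-G(t')x,y-x\rangle\ge0$ for all $y\in C'$. Taking $y=G(t')x$ shows that this is equivalent to $x=G(t')x$. The same argument applies to $M_4$.

Lemma 4 and (8) now give $\Xi=\Upsilon\subset C$, so (C2) holds. Since $J_iz=z$ for all $i$, Theorem 1 gives the result. □

*Remark 1.* The choice $\alpha_k=1/k$, $\varepsilon_k=1/k^2$ works for every problem covered by Theorem 2. For a nonexpansive semigroup one may take $t'=1$ and $t''=\sqrt2$.

Under the hypotheses of [14], conditions (ii), (iii) and (v) hold. So does (iv), because $\mu S-tf$ is Lipschitzian and $(\mu\eta-tl)$-strongly monotone. Scheme (4) evaluates $\psi$ at points that need not lie in $C$, and a monotone mapping on $H$ is locally bounded. Thus Theorem 2 produces the limit announced in [14] whenever $\psi$ is hemicontinuous.

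Without hemicontinuity, $GEP(F,\psi)$ need not be closed and (5) may have no solution. It is then natural to replace $\psi$ by a maximal monotone extension. In this sense, the next corollary covers every monotone $\psi:H\to H$.

**Corollary 1.** *Let $F$ satisfy (A1)–(A4), let $\Psi$ be maximal monotone with $C\subset\operatorname{int}\operatorname{dom}\Psi$, and let $\psi$ be any selection of $\Psi$ on $C$. Then Theorem 2 holds with these assumptions in place of (i), provided that $GEP(F,\psi)$ is replaced by*

$$\{x\in C:\ \text{there is } w\in\Psi x\text{ with }F(x,y)+\langle w,y-x\rangle\ge0\ \ \forall y\in C\}.$$

*Proof.* By Lemma 1(c), $\psi$ is locally bounded and $M_1=A_F+\Psi$ is maximal monotone. The displayed set is $M_1^{-1}0$. The rest of the proof of Theorem 2 is unchanged. □

**Corollary 2.** *Assume (i)–(iii) of Theorem 2 and (C3). Let $C$ be bounded, let $C'$ be nonempty, and let $B:H\to H$ be strongly monotone and hemicontinuous. Then the algorithm of Theorem 2, with $C_0=H$, converges strongly to the solution of (9), whether or not $\Upsilon$ is empty.*

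*Proof.* The range of $J_1$ is bounded. Hence the nonexpansive mapping $J=\frac14\sum J_i$ satisfies $\|Jx\|\le\frac34\|x\|+K$ for some $K$, and it maps a large ball into itself. By Browder's fixed point theorem [2], $\Xi\neq\emptyset$. By Lemmas 2 and 1(c), $B$ is locally bounded. Theorem 1 applies. □

The algorithm adapts to whatever smoothness the data have. Call a mapping *$\nu$-Hölder on bounded sets*, where $0\le\nu\le1$, if on each bounded subset of its domain it satisfies $\|\psi u-\psi v\|\le L\|u-v\|^\nu$ for some $L$. For $\nu=0$ this means that it is bounded on bounded sets.

**Theorem 3.** *Assume (C1) and (C2), and let $B,\psi_1,\dots,\psi_m$ be $\nu$-Hölder on bounded sets. Take $\alpha_k=k^{-a}$ and $\varepsilon_k=k^{-2a}$ with $0<a<1$. Put*

$$q=\frac{2a(1-\nu)}{1+\nu},\qquad\chi=\frac a{1+q}.$$

*(a) There is $c_2>0$ with $r_n\ge c_2k(n)^{-q}$, and the first $n$ steps use at most $2n+O(\log n)$ trials. In particular, for $\nu=1$ the steps are bounded away from zero and $\chi=a$.*

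*(b) $\min_{j\le n}\rho(x_j)^2=O(n^{-\chi})$.*

*(c) If also $\operatorname{dist}(x,\Xi)\le\Lambda\rho(x)^\theta$ near $z$, for some $\Lambda>0$ and $0<\theta\le1$, then*

$$\|x_n-z\|^2=O\big(n^{-\chi\theta/(2-\theta)}\big).$$

*Proof.* (a) By Theorem 1, the arguments of the resolvents in Step 1 lie in a bounded set. For a fixed pair $p^*\in A_{F_i}p$ we have $\|Q_r^iy-p\|\le\|y-p\|+r\|p^*\|$. So all trial points lie in a bounded set, and one Hölder constant $L>0$ serves for all trials.

Put $d=\|v^i-u_n^i\|$. The left side of (11) is at most $r^2L^2d^{2\nu}$. The right side is at least $(d^2/2)^\nu(r\varepsilon_k)^{1-\nu}$. Hence (11) holds whenever $r^{1+\nu}\le2^{-\nu}L^{-2}\varepsilon_k^{1-\nu}$, that is, whenever $r\le c_0k^{-q}$ for a suitable $c_0>0$. Therefore

$$r_n\ge\min\{2r_{n-1},\ 1/N,\ \tfrac12c_0k(n)^{-q}\}.$$

Induction gives the lower bound with $c_2=\min\{1/N,c_0/2\}$.

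Step $j$ uses at most $2+\log_2(r_{j-1}/r_j)$ trials. Summing and using $k(n)\le n$ gives the count. We also have $c_2nk(n)^{-q}\le s_{n+1}\le2k(n)$, and so

$$k(n)^{-a}=O(n^{-\chi}).\tag{23}$$

(b) By (21), (18) and (19), $\sum_{j\le n}r_jR_j^2=O(k(n)^{1-a})$. Also $\sum_{j\le n}r_j\ge k(n)-1$. Now apply (20) and (23).

(c) By (9), the error bound and (20), for large $n$,

$$\langle Bz,z-x_n\rangle\le\langle Bz,P_\Xi x_n-x_n\rangle=O(R_n^\theta).$$

Put $\beta=\theta/(2-\theta)\le1$. Young's inequality in (22) gives a constant $K_2$ such that, for large $j$,

$$W_{j+1}\le(1-c_1r_j\hat\alpha_j)W_j+K_2r_j\hat\alpha_j^{1+\beta}.$$

Let $k=k(n)$ be large, and let $n_0$ be the first index with $k(n_0)\ge k/2$. For $n_0\le j\le n$ we have $k^{-a}\le\hat\alpha_j\le(k/2)^{-a}$. Moreover, $s_n-s_{n_0}\ge k/2-2$. Iterating from $n_0$ to $n$ gives

$$W_n\le\frac{K_2}{c_1}\Big(\frac k2\Big)^{-a\beta}+W_{n_0}\exp\big(-c_1k^{-a}(k/2-2)\big)=O(k^{-a\beta}).$$

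The claim follows from (23). □

We do not claim that these rates are optimal.

## 4 Application

**Zeros of maximal monotone operators.** Let $A$ be maximal monotone with $A^{-1}0\ne\emptyset$, and fix $x_0\in H$. By Lemma 3 and continuous extension, $-A$ generates a nonexpansive semigroup on $C'=\overline{\operatorname{dom}A}$. Its common fixed points are the zeros of $A$ [5]. Apply Theorem 2 with $C=H$, $F=0$, $\psi=0$, $g=0$ and $B=I-x_0$. We obtain strong convergence to $P_{A^{-1}0}x_0$, using the flow only at the times $1$ and $\sqrt2$. Unlike in [14, Section 4], the domain of $A$ need not be dense.

If $\operatorname{dom}A=H$, the flow is not needed either. Apply Theorem 1 with the same $B$, with $m=1$, $C_0=C_1=H$, $F_1=0$, $M_1=A$, and with any selection $\psi_1$ of $A$. This selection is locally bounded by Lemma 1(c). The resulting iteration converges strongly to $P_{A^{-1}0}x_0$. It uses only values of $A$ and requires no continuity or growth condition.

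**The classical gradient-projection algorithm.** Lemma 6 also applies to (3) itself. The line search below is that of Bello Cruz and Nghia [3], whose convergence theorem assumes that $\nabla g$ is uniformly continuous on bounded sets.

**Theorem 4.** *Let $g:C\to\mathbb R$ be convex with a continuous gradient $\nabla g:C\to H$, and let $\Gamma\ne\emptyset$. Starting from $x_1\in C$, run (3) with $\gamma_n$ the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ for which $v=P_C(x_n-\gamma\nabla g(x_n))$ satisfies*

$$\gamma\|\nabla g(v)-\nabla g(x_n)\|\le\tfrac14\|v-x_n\|.$$

*Then $\{x_n\}$ is well defined and converges weakly to a point of $\Gamma$.*

*Proof.* Suppose that the test fails at points $y_j\in C$ with steps $\gamma_j'\to0$, and that $y_j\to y$. The corresponding trial points $v_j$ tend to $y$, and

$$\frac{\|v_j-y_j\|}{\gamma_j'}<4\|\nabla g(v_j)-\nabla g(y_j)\|\to0 .$$

The projection inequality gives $\langle(v_j-y_j)/\gamma_j'+\nabla g(y_j),p-v_j\rangle\ge0$ for $p\in C$. In the limit,

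$$\langle\nabla g(y),p-y\rangle\ge0,\quad\forall p\in C.\tag{24}$$

If the search at $x_n$ did not terminate, then $y=x_n$ would satisfy (24). But then $v=x_n$ passes the test, a contradiction. So the sequence is well defined.

Put $d_n=\|x_{n+1}-x_n\|$. For $p\in C$, convexity and the test give

$$\langle\nabla g(x_n),p-x_{n+1}\rangle\le g(p)-g(x_{n+1})+\frac{d_n^2}{4\gamma_n}.$$

Together with the projection inequality, this yields

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12d_n^2-2\gamma_n\big(g(x_{n+1})-g(p)\big).\tag{25}$$

Taking $p=x_n$ shows that $g(x_n)$ is nonincreasing. Taking $p\in\Gamma$ shows that $\|x_n-p\|$ is nonincreasing, that $\sum d_n^2<\infty$, and that $\sum\gamma_n(g(x_{n+1})-\min g)<\infty$.

Suppose first that $\sum\gamma_n=\infty$. Then $g(x_n)\to\min g$, so every weak cluster point of $\{x_n\}$ lies in $\Gamma$. Since $\lim\|x_n-p\|$ exists for each $p\in\Gamma$, Opial's lemma [2] gives weak convergence.

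Suppose next that $\sum\gamma_n<\infty$. Apply Lemma 6 with $M=\partial\bar g$, $u_n=x_n$, $v_n=x_{n+1}$, $r_n=\gamma_n$, $e_n=0$ and

$$w_n=\frac{x_n-x_{n+1}}{\gamma_n}+\nabla g(x_{n+1})-\nabla g(x_n)\in Mx_{n+1}.$$

Here $\gamma_n\|w_n\|\le\frac54d_n$, and (6) follows from (25) and the subgradient inequality. Thus $x_n$ converges strongly to some $y\in C$. For large $n$ the step $2\gamma_n$ was rejected at $x_n$, so $y$ satisfies (24). Hence $y\in\Gamma$. □
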